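# Barriers to Generating Random Monotone Classification Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Query strategies for monotone active learning can be tested on random attribute vectors, labeled by a uniformly random monotone function that is drawn with the Propp-Wilson algorithm. We prove that on $n$ vectors with two independent attributes this algorithm needs stretched exponential time. For every fixed number of class labels, with probability tending to one, its expected running time lies between $\exp(n^{1/40-o(1)})$ and $\exp(n^{1/4+o(1)})$.

We then identify the cause. The logarithm of the running time has exactly the same growth exponent as the random fluctuation in the logarithm of the number of lower sets. A class boundary in these data is a directed polymer, and for directed polymers this equality is the relation between barriers and free energy fluctuations that Huse and Henley postulated in 1985. No exact solution of the model is known, and our proof does not need the value of either exponent.

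# Chapter 1. Introduction

Suppose a bank sorts loan applicants into risk classes by income and savings, and more of either should never lead to a worse class. Expert judgements are expensive, so the bank wants to know which strategy for requesting them works best. A fair test is to invent applicants at random, hide a monotone classification that is drawn uniformly from all possible ones, and let the strategies compete to uncover it.

Drawing this classification looks easy. We change one label at a time, never violating monotonicity, until the starting point has been forgotten. Random data contain no deliberate obstacle to this process. We will show that they contain accidental ones, and we will relate their size to a counting problem.

## 1.1 Random monotone classification functions

Let $(X,\preceq)$ be a poset and fix $k\ge2$. A *state* is a monotone function $f:X\to\{0,\dots,k-1\}$. Equivalently, it is a sequence of nested lower sets $L_0\subseteq\dots\subseteq L_{k-2}$, where $L_j=\{p:f(p)\le j\}$.

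An *update* picks $p\in X$ uniformly and lets a fair coin decide whether to raise or lower $f(p)$ by one. The change is made only if the result is a state. The transition matrix is symmetric, and copies that use the same vector and coin keep their pointwise order [17, Chapter 5].

Let $\tau$ be the number of updates until the copies started at the constant functions $0$ and $k-1$ coincide. By then all copies coincide. Put $T_k(X)=\mathbb E\tau$, where $X$ is held fixed. The Propp-Wilson algorithm [15], [16] starts these two copies further and further in the past until they agree at time zero. Its expected number of updates is within a constant factor of $T_k(X)$.

Our dataset $X_n$ consists of $n$ independent uniform points in a square, with the product order. Any two independent continuous attributes give the same random poset. We write $Z(X)$ for the number of lower sets of $X$.

## 1.2 Research objective

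In [17], Soons uses this algorithm to label artificial datasets, among them $X_n$, and reports that it limited the size of the experiments. For two labels on a matrix order without gaps, the running time is polynomial by the work of Wilson [18]. This leads to our first question.

*Does the Propp-Wilson algorithm run in polynomial time on random data?*

**Theorem 1.** *Fix $k\ge2$ and $\varepsilon>0$. With probability tending to one,*
$$\exp(n^{1/40-\varepsilon})\le T_k(X_n)\le\exp(n^{1/4+\varepsilon}).$$

*Which property of the data determines the running time?*

Put $\ell=\sqrt n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\ell^{-K})$ for every $K$. The *growth exponent* of a sequence of random variables $W_n$ is the infimum of all $a>0$ such that $|W_n|\le\ell^a$ w.o.p. We define two of these:

- the *fluctuation exponent* $\chi$ is the growth exponent of $\log Z(X_n)-\mathbb E\log Z(X_n)$;
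- the *barrier exponent* $\psi_k$ is the growth exponent of $\log T_k(X_n)$.

**Theorem 2.** *For every $k\ge2$ we have $\psi_k=\chi$. Moreover, $1/5\le\chi\le1/2$.*

The second question has a history in physics. The boundary of a lower set is a directed polymer in a random environment, and $\log Z$ is its free energy. In [8], Huse and Henley assume that the barriers to the motion of such a polymer scale like the fluctuations of its free energy. Mikheev, Drossel and Kardar [11] support this with non-rigorous bounds. Monthus and Garel [12] dispute it, and conjecture a barrier exponent $1/2$ next to a fluctuation exponent $1/3$. Theorem 2 decides the matter for the present model.

Ganguly and Gheissari [6] obtain polynomial mixing for disordered interfaces that resemble a Brownian bridge on large scales. Chatterjee [4] and Auffinger and Damron [2] prove a relation between two static exponents without computing them. Theorem 2 is a result of that kind for the dynamics. We know of no earlier superpolynomial lower bound on $T_k(X_n)$.

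## 1.3 Structure of this paper

Chapter 2 shows how a barrier delays the algorithm. In Chapter 3 we count lower sets and nested lower sets. Chapter 4 proves $\psi_k\le\chi$. In Chapter 5 we find a barrier in almost every dataset, which completes Theorem 1. Chapter 6 proves $\psi_k\ge\chi$, and Chapter 7 returns to our questions.

# Chapter 2. Crossing a vertical line

We reflect the first attribute, so that $p\preceq p'$ means that $p$ lies weakly to the right of and weakly below $p'$. Data points have distinct coordinates, and we call the second coordinate the *height*. An antichain is now a set of points that rises from left to right. Taking maximal elements is a bijection from lower sets to antichains.

For a rectangle $R=(a,b]=(a_1,b_1]\times(a_2,b_2]$, let $Z(a,b)$ be the number of lower sets of its points, and let $F(a,b)=\log Z(a,b)$. Adding points cannot decrease these numbers.

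Fix a vertical line through $R$ with first coordinate $x$, and a location $z=(x,y)$ on it. Points with first coordinate at most $x$ are *left points*, and the others are *right points*. A lower set $L$ of $R$

- *falls short of* $z$ if it misses a right point of height at most $y$;
- *overshoots* $z$ if it contains a left point of height greater than $y$;
- *passes through* $z$ otherwise.

Every point of the first kind precedes every point of the second kind. So no lower set both falls short and overshoots, and one that falls short differs in at least two points from one that overshoots.

A lower set that passes through $z$ is given by an arbitrary lower set of $(a,z]$ and an arbitrary lower set of $(z,b]$. Their number is therefore $e^{\Phi(y)}$, where
$$\Phi(y)=F(a,z)+F(z,b)$$
is the *profile* of the line.

Let $y_L$ be the height of the highest left point of $L$, or $a_2$ if there is none. Then $L$ passes through $(x,y_L)$. If $L$ falls short of $(x,y)$, then $y_L<y$. When $R$ has $N$ points, $y_L$ takes at most $N+1$ values, so
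$$\max_y\Phi(y)\le F(a,b)\le\max_y\Phi(y)+\log(N+1).\tag{2.1}$$

**Lemma 1.** *Let $y_1<y_2$, and let $\pi$ be the fraction of states on $R$ in which $L_0$ falls short of $(x,y_2)$. Then for every integer $q\ge0$,*
$$P(\tau\le q)\le(q+1)e^{\Phi(y_2)-\Phi(y_1)}+\pi.$$

*Proof.* Using the same vectors and coins, run a two-label copy whose lower set $K$ starts uniformly among those passing through $(x,y_1)$. The transition matrix is doubly stochastic, so at any time each value of $K$ has probability at most $e^{-\Phi(y_1)}$. Hence, except with probability $(q+1)e^{\Phi(y_2)-\Phi(y_1)}$, the set $K$ does not pass through $(x,y_2)$ up to time $q$. It does not overshoot this location initially, so it then falls short of it throughout.

In the $k$-label copy started at the constant $k-1$, we always have $L_0\subseteq K$. Indeed, if $L_0$ gains $p$, then $K\cup\{p\}$ is a lower set, so $K$ contains $p$ after the update. If $K$ loses a point $p\in L_0$, then $p$ is also maximal in $L_0$, and $L_0$ loses it too. Thus this $L_0$ falls short whenever $K$ does.

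If $\tau\le q$, this copy agrees at time $q$ with a copy started from the uniform distribution. In that copy, $L_0$ falls short with probability $\pi$. □

To apply this lemma we need to know the profile and the number of states.

# Chapter 3. Counting lower sets

Following Hammersley [7], we work with a Poisson process $\Pi$ of intensity one. Conditioning $(0,\ell]^2$ to contain $n=\ell^2$ points gives $X_n$. This condition has probability of order $1/\ell$, so events that hold w.o.p. for $\Pi$ still do so after conditioning.

The *size* of a rectangle is the square root of its area. The maps $(x,y)\mapsto(\lambda x,y/\lambda)$ preserve both the order and the law of $\Pi$. For every rectangle of size $s$, therefore, $F$ has the law of $F_s=F(0,(s,s))$.

Constants $c,C>0$ may depend on $k$ and on fixed exponents, and the scale is always taken sufficiently large. Our w.o.p. estimates are uniform in their deterministic parameters, so we may intersect polynomially many of them.

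## 3.1 One rectangle

The count $Z(X_n)$ was studied by Lifschitz and Pittel [9]. We use a theorem of Boucheron, Lugosi and Massart [3], who also apply it to this count. Let $H\ge0$ be a function of independent variables, and let $H_i$ not depend on the $i$th variable. If $0\le H-H_i\le1$ and $\sum_i(H-H_i)\le H$, then
$$P(|H-\mathbb EH|\ge u)\le2\exp\big(-u^2/(2\mathbb EH+u)\big).$$
Our passage from concentration to a rate of convergence is a simple instance of the approach of Alexander [1].

**Lemma 2.** *We have $\chi\le1/2$. There is a constant $\kappa\in[\log2,2]$ such that for every $\theta\in(\chi,1)$, w.o.p. as $s\to\infty$, $|F_s-\kappa s|\le s^\theta$.*

*Proof.* Let $H=\log_2Z(X_n)$, and let $H_i$ be its value without the $i$th point. Counting antichains gives $0\le H-H_i\le1$. Han's entropy inequality, applied to a uniform antichain, gives $\sum_i(H-H_i)\le H$. Also,
$$\mu(n):=\mathbb E\log Z(X_n)\le\log\sum_j\binom nj\frac1{j!}\le2\sqrt n.$$
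The concentration theorem now yields $\chi\le1/2$.

The cardinalities of a largest chain and a largest antichain have the same law, and their product is at least $n$. So each has mean at least $\sqrt n$, and $\mu(n)\ge\sqrt n\log2$.

Taking expectations in Han's inequality gives $0\le\mu(n)-\mu(n-1)\le2/\sqrt n$, and hence $|\mu(n)-\mu(n')|\le4|\sqrt n-\sqrt{n'}|$. A Poisson variable $N$ of mean $s^2$ has $\mathbb E|\sqrt N-s|\le1$, and $|\sqrt N-s|\le\log s$ w.o.p. Put $g(s)=\mathbb EF_s$ and take $\chi<\theta'<\theta$. It follows that $g(s)=\mu(\lfloor s^2\rfloor)+O(1)$, that $g(s+1)=g(s)+O(1)$, and that
$$|F_s-g(s)|\le s^{\theta'}\quad\text{w.o.p.}$$
Concatenating antichains shows that $g$ is superadditive, so $g(s)/s$ tends to some $\kappa\in[\log2,2]$.

An antichain in $(0,2s]^2$ lies on a rising curve between the corners, and this curve crosses the line $x+y=2s$. By rounding the crossing point, we can cover the antichain with one of $O(s)$ fixed pairs of rectangles, each of size at most $s+1$. Concentration then gives
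$$0\le g(2s)-2g(s)\le Cs^{\theta'}.$$
Therefore $\kappa s-g(s)=\sum_{j\ge0}2^{-j-1}\big(g(2^{j+1}s)-2g(2^js)\big)=O(s^{\theta'})$. □

## 3.2 All rectangles

From now on, fix $\theta>\chi$ and $\eta>0$ with $\theta+10\eta<1$, and put
$$\xi=\frac{1+\theta}2+\eta,\qquad\Lambda=\ell^{\theta+5\eta},\qquad U=\ell^{\xi+2\eta}.$$
Note that $U=o(\ell)$ and $U^2/\ell=\ell^\eta\Lambda$.

Call a configuration *regular* if $Q=[0,10\ell]^2$ contains at most $\ell^3$ points and every rectangle $(a,b]\subseteq Q$, of size $s$ say, satisfies
$$|F(a,b)-\kappa s|\le\max(s,\ell^\eta)^\theta.$$
By taking limits, the same bound holds whichever sides of the rectangle are included.

**Lemma 3.** *$\Pi$ is regular w.o.p.*

*Proof.* The bound on the number of points is a Poisson tail bound. Each rectangle lies between two rectangles with corners on a grid of mesh $\ell^{-2}$, whose sizes differ from its own by at most one. There are polynomially many grid rectangles. To those of size at least $\ell^{\eta\theta/2}$, apply Lemma 2 with an exponent strictly between $\chi$ and $\theta$. For the smaller ones, monotonicity and Lemma 2 give $0\le F\le3\ell^{\eta\theta/2}$ w.o.p. □

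## 3.3 The shape of an antichain

Let $(a,b]$ have size $s$ and height $h$, and let $z$ lie in it at vertical distance $d$ from its diagonal. Then
$$\operatorname{size}(a,z]+\operatorname{size}(z,b]\le s\Big(1-\frac{d^2}{2h^2}\Big).\tag{3.1}$$
To see this, write the relative coordinates of $z$ as $\cos^2\alpha$ and $\cos^2\beta$. The left side is $s\cos(\alpha-\beta)$, and $d/h\le|\sin(\alpha-\beta)|$.

So few antichains make a large detour. Applying this on dyadic scales, as in Newman's straightness argument [13], controls an antichain near its end.

**Lemma 4.** *Let $\Pi$ be regular, let $R\subseteq Q$ have size $s$ and height $h$, and let $\ell^\eta\le t\le s$. Let $S$ be the rightmost vertical strip of $R$ of relative width $t/s$. Except for a fraction $\exp(-t^\theta)$, the antichains of $R$ have at least $t/\log^2\ell$ points in $S$, and all their points in $S$ are within vertical distance $t^\xi h/s$ of the diagonal.*

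*Proof.* After an area-preserving rescaling and a half turn, $R$ is the square with corners $0$ and $b=(s,s)$, and $S$ is its leftmost strip of width $t$. For an antichain $A$ and $x<s$, let $P_x=(x,y)$, where $y$ is the largest height of a point of $A$ with first coordinate at most $x$, or zero if there is none. Put $P_s=b$.

For $x<x'$, at most $Z(0,P_x)Z(P_x,P_{x'})Z(P_{x'},b)$ antichains have given values of $P_x$ and $P_{x'}$. There are at least $Z(0,P_{x'})Z(P_{x'},b)$ antichains in total. The fraction with these values is thus at most
$$\exp\big(F(0,P_x)+F(P_x,P_{x'})-F(0,P_{x'})\big).$$

Let $x,x'$ range over the integers in $[1,t]$ and the numbers $x_j=\max(2^{-j}s,t)$, and put $\xi'=\xi-\eta/2$. Call $A$ *bent* if, for some $x<x'$ with $x'\ge t$, the segment from $0$ to $P_{x'}$ has slope in $[1/2,2]$ and $P_x$ is at vertical distance more than $(x')^{\xi'}$ from it. By (3.1) and regularity, the fraction above is then at most $\exp(-c(x')^{\theta+\eta}+C(x')^\theta)$. There are polynomially many choices of $P_x$ and $P_{x'}$, so the bent antichains form a fraction at most $\exp(-ct^{\theta+\eta})$.

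Suppose $A$ is not bent, and let $\sigma_j$ be the slope from $0$ to $P_{x_j}$. Then $\sigma_0=1$, and $|\sigma_{j+1}-\sigma_j|\le2x_j^{\xi'-1}$ as long as $\sigma_j\in[1/2,2]$ and $x_j>t$. These bounds sum to $O(t^{\xi'-1})=o(1)$. By induction all slopes stay in that range, and $P_t$ is within $Ct^{\xi'}$ of the diagonal. Taking $x'=t$ gives the same for $P_x$ at every integer $x\le t$. Since $A$ rises, all its points in $S$ are within $t^\xi$ of the diagonal.

Finally, for any such $P_t$ we have $F(0,P_t)\ge ct$. The fraction of antichains with this $P_t$ and fewer than $t/\log^2\ell$ points in $S$ is at most
$$(\ell^3+1)^{t/\log^2\ell}e^{-F(0,P_t)}\le e^{-ct/2}.$$
Summing over $P_t$ completes the proof. □

## 3.4 Nested lower sets

Take a vertical strip of $Q$, with first coordinates in $(x_0,x_1]$. Take nondecreasing vectors of heights $\mathbf a=(a_0,\dots,a_{k-2})$ and $\mathbf b=(b_0,\dots,b_{k-2})$ with $0\le a_j\le b_j\le10\ell$. The *system* $\mathcal S(x_0,x_1;\mathbf a,\mathbf b)$ is the set of states on the strip in which each $L_j$ contains all points of height at most $a_j$ and none of height greater than $b_j$. Let $s_j$ be the size of $R_j=(x_0,x_1]\times(a_j,b_j]$.

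We show that the nesting constraint has little effect on the count, whatever the boundary heights are.

**Proposition 1.** *If $\Pi$ is regular, every system satisfies $\big|\log|\mathcal S|-\kappa\sum_js_j\big|\le\Lambda$.*

*Proof.* The set $L_j$ is determined by its restriction to $R_j$, which gives the upper bound. For the lower bound we place the class boundaries in disjoint corridors.

Parametrize the width of the strip by $u\in[0,1]$. Put $\bar u=\min(u,1-u)$, $h_j=b_j-a_j$ and $\zeta=\xi+\eta$. The diagonals $D_j(u)=a_j+h_ju$ satisfy
$$D_j-D_i=(1-u)(a_j-a_i)+u(b_j-b_i)\ge\bar u\,|h_i-h_j|\qquad(i<j).$$
Cut $(0,1)$ into pieces at the places where $\bar u\in\{1/2,1/4,\dots\}$. Let $\delta_j$ be linear on each piece, with value
$$h_j\bar u\min\big(6^{-k},(\bar us_j)^{\zeta-1}\big)$$
at the cuts, and let $\delta_j=0$ if $h_j=0$. Corridor $j$ has lower edge, centre and upper edge
$$\Gamma_j^-=D_j+6^j\delta_j,\qquad\Gamma_j=D_j+2\cdot6^j\delta_j,\qquad\Gamma_j^+=D_j+3\cdot6^j\delta_j.$$
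On a piece of length $p$, each of these curves has a slope $h_j(1+v)$ with $|v|\le\min\big(1/6,\,C(ps_j)^{\zeta-1}\big)$. In particular they are nondecreasing and run from $a_j$ to $b_j$.

We claim that $\Gamma_i^+\le\Gamma_j^-$ for $i<j$. Since $s_j^2=(x_1-x_0)h_j$, the value $\delta_j$ is nondecreasing as a function of $h_j$, and $\delta_j/h_j$ is nonincreasing. If $h_i\le2h_j$, this gives $\delta_i\le2\delta_j$, and the claim follows. If $h_i>2h_j$, then $3\cdot6^i\delta_i\le\bar uh_i/2\le D_j-D_i$, and it follows as well.

For corridor $j$, keep the $O(\log\ell)$ pieces with $ps_j\ge2\ell^\eta$. On each of them, $\Gamma_j$ is the diagonal of a rectangle of size $ps_j\sqrt{1+v}$. By Lemma 4, at least half the antichains of this rectangle stay within $2ph_j(ps_j)^{\xi-1}<\delta_j$ of $\Gamma_j$. Choose one such antichain on every kept piece. Their union is an antichain $A_j$ strictly inside the corridor.

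Let $L_j$ be the lower set generated by $A_0\cup\dots\cup A_j$ and the points of height at most $a_j$. This defines a state in $\mathcal S$. All generators of $L_j$ outside $A_j$ lie on or below the nondecreasing curve $\Gamma_j^-$. Hence $A_j$ is exactly the set of maximal elements of $L_j$ above this curve, and different choices give different states.

It remains to count the choices. Over the kept pieces we have $\sum ps_j\ge s_j-8\ell^\eta$, and $\sum pv=0$ by symmetry. Also $\sum ps_jv^2=O(\ell^{2\zeta-1})=O(\ell^{\theta+4\eta})$. Since $\sqrt{1+v}\ge1+v/2-v^2$, the sizes of the rectangles sum to at least $s_j-O(\ell^{\theta+4\eta})$. Regularity now gives the lower bound. □

Next we turn this count into a bound on the running time.

# Chapter 4. Bounding the running time

Join two states of a system by an edge if they differ by one update. The *Poincaré constant* of the system is the least $\rho\ge1$ such that every real function $g$ on it, with mean $\bar g$, satisfies
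$$\sum_f(g(f)-\bar g)^2\le\rho\,\mathcal E,\qquad\text{where }\mathcal E=\sum_{\text{edges }ff'}(g(f)-g(f'))^2.$$
The Laplacian eigenvalues of a Cartesian product of graphs are sums of eigenvalues of the factors. So the constant of a product is the larger of the two constants.

We split the strip in half repeatedly. Mikheev, Drossel and Kardar [11] use a similar recursion, and each of our steps is a decomposition into overlapping sets in the manner of Madras and Randall [10].

**Proposition 2.** *W.o.p., $\log T_k(X_n)\le C\Lambda\log\ell$. Consequently $\psi_k\le\chi$.*

*Proof.* Assume regularity, and consider only systems inside $(0,\ell]^2$. Let $\rho(m)$ be the largest Poincaré constant of such a system with at most $m$ points in its strip. For $m\le1$ the graph is a path with at most $k$ vertices, so $\rho(1)\le k^2$.

Take $\mathcal S=\mathcal S(x_0,x_1;\mathbf a,\mathbf b)$ with $m\ge2$ points. Choose a vertical line $x$ with at most $\lceil m/2\rceil$ points on each side, and put $\rho'=\rho(\lceil m/2\rceil)$. Let $\mathcal Y$ be the convex set of nondecreasing vectors $\mathbf y$ with $\mathbf a\le\mathbf y\le\mathbf b$. Let $\mathcal S_{\mathbf y}$ consist of the states in which each $L_j$ passes through $(x,y_j)$. The choice $y_j=\max(a_j,y_{L_j})$ shows that at most $(m+1)^{k-1}$ of these sets cover $\mathcal S$. With coordinatewise minima and maxima, we have
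$$\mathcal S_{\mathbf y}\cap\mathcal S_{\mathbf y'}\cong\mathcal S(x_0,x;\mathbf a,\mathbf y\wedge\mathbf y')\times\mathcal S(x,x_1;\mathbf y\vee\mathbf y',\mathbf b).$$

Taking $\mathbf y'=\mathbf y$ shows that $\mathcal S_{\mathbf y}$ has Poincaré constant at most $\rho'$. Write $g_{\mathbf y}$ for the mean of $g$ on it. Then $\sum_{f\in\mathcal S_{\mathbf y}}(g(f)-g_{\mathbf y})^2\le\rho'\mathcal E$, and therefore
$$|\mathcal S_{\mathbf y}\cap\mathcal S_{\mathbf y'}|\,(g_{\mathbf y}-g_{\mathbf y'})^2\le4\rho'\mathcal E.\tag{4.1}$$

The function
$$\Psi(\mathbf y)=\kappa\sum_j\Big(\sqrt{(x-x_0)(y_j-a_j)}+\sqrt{(x_1-x)(b_j-y_j)}\Big)$$
is concave on $\mathcal Y$. Proposition 1 gives $\log|\mathcal S_{\mathbf y}|\le\Psi(\mathbf y)+2\Lambda$. It also gives $\log|\mathcal S_{\mathbf y}\cap\mathcal S_{\mathbf y'}|\ge\Psi(\mathbf y)-3\Lambda$ whenever $\|\mathbf y-\mathbf y'\|_\infty\le1/\ell$.

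Let $\mathbf y^*$ maximize $\Psi$, and divide the segment from $\mathbf y$ to $\mathbf y^*$ into $n=\ell^2$ equal steps. By concavity, $\Psi\ge\Psi(\mathbf y)$ along this segment. So consecutive sets share at least $e^{-5\Lambda}|\mathcal S_{\mathbf y}|$ states, and (4.1) gives
$$|\mathcal S_{\mathbf y}|(g_{\mathbf y}-g_{\mathbf y^*})^2\le4n^2e^{5\Lambda}\rho'\mathcal E.$$
Summing over the cover, we get
$$\sum_{f\in\mathcal S}(g(f)-g_{\mathbf y^*})^2\le(m+1)^{k-1}(1+4n^2e^{5\Lambda})\rho'\mathcal E\le e^{6\Lambda}\rho'\mathcal E.$$
Hence $\rho(m)\le e^{6\Lambda}\rho(\lceil m/2\rceil)$, and $\log\rho(n)\le C\Lambda\log\ell$.

Now perform the updates on $X_n$ at rate one in continuous time. This does not change the expected meeting time. The spectral gap is at least $1/(2n\rho(n))$ and there are at most $k^n$ states. At time $q$, each copy is therefore within total variation distance $\frac12k^{n/2}e^{-q/(2n\rho(n))}$ of uniform.

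Until the two extreme copies meet, their label sums differ by at least one. The probability that they have not met by time $q$ is thus at most $nk\cdot k^{n/2}e^{-q/(2n\rho(n))}$. This gives $T_k(X_n)=O(n^2\rho(n))$. Letting $\theta\downarrow\chi$ and $\eta\downarrow0$ proves $\psi_k\le\chi$. □

Since $\chi\le1/2$, this proves the upper bound of Theorem 1. We turn to the lower bound.

# Chapter 5. Finding a barrier

## 5.1 Dips in the profile

The profile tends to increase towards the centre of a rectangle. A decrease that occurs well before the centre traps the algorithm.

**Lemma 5.** *Let $\Pi$ be regular and let $R=(0,2w]\times(0,H]$ with $2w,H\in[\ell,5\ell]$. Let $\Phi$ be the profile of the line $x=w$. If $0\le y_1<y_2\le H/2-U$, then*
$$T_k(\Pi\cap R)\ge\tfrac1{16}e^{\Phi(y_1)-\Phi(y_2)}.$$

*Proof.* Let $s$ be the size of $R$. By (3.1), $\Phi(y)\le\kappa s-cU^2/\ell+C\ell^\theta$ for all $y\le y_2$. A lower set $L$ that falls short of $(w,y_2)$ passes through $(w,y_L)$ with $y_L<y_2$. So the number of states in which $L_0$ falls short is at most
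$$\exp\big((k-1)\kappa s-cU^2/\ell+C\ell^\theta\big).$$
By Proposition 1 there are at least $\exp((k-1)\kappa s-\Lambda)$ states. Thus $\pi\le1/4$ in Lemma 1.

Put $B=\Phi(y_1)-\Phi(y_2)$. Then $P(\tau>q)\ge1/2$ whenever $q+1\le e^B/4$. Summing over $q$ proves the claim if $e^B\ge4$. Otherwise it follows from $T_k\ge1$. □

## 5.2 Roughness of the profile

Next we show that an increment of the profile is unlikely to lie in any given short interval. We vary the number of points in a thin box that matters for one endpoint and hardly at all for the other. Perturbing a corridor is a known way to obtain fluctuation bounds; see Newman and Piza [14], Wüthrich [19] and Chatterjee [5].

**Lemma 6.** *Let $\ell^\eta\le t\le\ell/10$, $r=13t^\xi$ and $1\le B\le t^\theta/4$. Let $z=(\ell/2,y)$ with $|y-\ell/2|\le2U$, and let $z'=z+(0,r)$. For every interval $I$ of length $2B$,*
$$P\big(F(0,z)-F(0,z')\in I\big)\le CB\,t^{-(1-\xi)/2}\log^4\ell.$$

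*Proof.* Let the box consist of the locations with first coordinate in $(\ell/2-2t,\ell/2]$ that are within vertical distance $2t^\xi$ of the segment from $0$ to $z$. Its area is $V=8t^{1+\xi}$. Over this range of first coordinates, the segments from $0$ to $z$ and to $z'$ are at least $r/2$ apart.

Both $(0,z]$ and $(0,z']$ have aspect ratio $1+o(1)$. Apply Lemma 4 to them with $t$ and $3t$ respectively. In a regular configuration this gives two facts:

1. Except for a fraction $e^{-t^\theta}$, the antichains of $(0,z]$ have at least $t/\log^2\ell$ points in the box.
2. At least half the antichains of $(0,z']$ avoid the box.

Let $p_1,p_2,\dots$ be independent uniform points in the box. Let $\Pi_j$ consist of $p_1,\dots,p_j$ and the Poisson points outside the box, and write $F^j$ for $F$ computed in $\Pi_j$. We may take $\Pi=\Pi_N$, where $N$ is an independent Poisson variable of mean $V$.

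Put $m=\lceil2VBt^{-1}\log^4\ell\rceil=o(V)$. Call $j$ *good* if $m\le j\le2V$, the configuration $\Pi_j$ is regular, and
$$F^{j-m}(0,z)<F^j(0,z)-2B-1.$$
We claim that $N$ is good w.o.p. The first two conditions hold w.o.p., so assume them. Given $\Pi_N$, the last $m$ points are a uniform $m$-subset of the points in the box. An antichain with at least $t/\log^2\ell$ points in the box avoids this subset with probability at most $e^{-B\log^2\ell}$. By fact 1 and Markov's inequality, the third condition fails with probability at most $e^{2B+1}(e^{-B\log^2\ell}+e^{-t^\theta})$. This proves the claim.

Write $W_j=F^j(0,z)-F^j(0,z')$. If $j$ is good and $i\le j-m$, then monotonicity and fact 2 give
$$W_i<W_j-2B-1+\log2<W_j-2B.$$
So at most $m$ good indices $j$ have $W_j\in I$. This set of indices is independent of $N$, and each value of $N$ has probability at most $C/\sqrt V$. The resulting bound $Cm/\sqrt V$ is the one stated. □

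The lemma also gives $\chi\ge1/5$. Take $t=\ell/10$, $y=\ell/2$ and $B=2\ell^{\theta'}$ with $\chi<\theta'<\theta$. By Lemma 2, some interval of length $2B$ has probability tending to one. Hence $\theta'\ge(1-\xi)/2$. Letting $\theta\downarrow\chi$ and $\eta\downarrow0$ gives $\chi\ge(1-\chi)/4$.

## 5.3 A dip in almost every dataset

The profile has many large increments but only a small total increase. Some of these increments must therefore be negative.

*Proof of the lower bound in Theorem 1.* We may assume $\varepsilon<1/10$. Put $t=\ell^{2/5-\varepsilon}$, $r=13t^\xi$ and $B=\ell^{1/20-\varepsilon/2}$. As $\theta\downarrow1/2$ and $\eta\downarrow0$, the exponent of $\ell$ in $rU/\ell$ tends to $1/20-3\varepsilon/4$. The exponent in $t^{(1-\xi)/2}$ tends to $1/20-\varepsilon/8$. So we can fix $\theta>1/2$ and $\eta$ such that
$$rU/\ell=o(B),\qquad Bt^{-(1-\xi)/2}\log^4\ell=o(1).$$

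Let $\Phi$ be the profile of the middle line of $(0,\ell]^2$. Put $M=\lfloor U/r\rfloor$ and $y_i=\ell/2-2U+ir$, and let $\Delta_i=\Phi(y_i)-\Phi(y_{i-1})$ for $1\le i\le M$. Conditioning on the right half of the square and applying Lemma 6 gives $P(|\Delta_i|\le3B)=o(1)$, uniformly in $i$. By Markov's inequality, the event $\mathcal A$ that $|\Delta_i|\le3B$ for at least half the indices has probability $o(1)$.

This event does not depend on the upper left quarter of the square. Conditioning on a total of $n$ points therefore multiplies its probability by at most
$$\frac{\max_jP(\mathrm{Poisson}(n/4)=j)}{P(\mathrm{Poisson}(n)=n)}=O(1).$$
So for $X_n$, with probability tending to one, the configuration is regular and $\mathcal A$ fails.

On this event, regularity gives $\sum_i\Delta_i\le CU^2/\ell\le MB$. Suppose every $\Delta_i$ were at least $-B$. Then the nonnegative numbers $\Delta_i+B$ would average at most $2B$, so at least half of them would be at most $4B$. This would imply $\mathcal A$. Hence some $\Delta_i<-B$, and Lemma 5 gives $T_k(X_n)\ge e^B/16$, where $B=n^{1/40-\varepsilon/4}$. □

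It remains to show that the barriers are as large as the fluctuations.

# Chapter 6. Matching the exponents

We argue in three steps. A fast algorithm forces the profile to be flat. A flat profile forces a count with one free endpoint to be concentrated. That in turn forces $\log Z$ to be more concentrated than the definition of $\chi$ allows.

It is convenient to remove the linear part of $F$. For a rectangle $(a,b]$ of width $w$ and height $h$, put
$$G(a,b)=F(a,b)-\kappa(w+h)/2.$$
In a regular configuration, for rectangles in $Q$ with $w\ge\ell^\eta$,
$$G(a,b)=-\tfrac\kappa2(\sqrt w-\sqrt h)^2+O\big((w+h)^\theta\big).\tag{6.1}$$

## 6.1 Flatness of the profile

**Lemma 7.** *Let $\beta>\psi_k$ and $w\in[\ell,2\ell]$, and put $\varphi(v)=G(0,(w,v))$. W.o.p., for all $v\in[0,3\ell]$,*
$$\varphi(v)-\varphi(w)\le C\big(\ell^\beta+|v-w|U/\ell\big).$$
*For $|v-w|\le U$, the same bound holds for $|\varphi(v)-\varphi(w)|$.*

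*Proof.* Let $\tilde\varphi$ be an independent copy of $\varphi$. Take $1\le d\le U$, and take $y,y'$ within $6U$ of $w$ with $y'\ge y+3U$. Put $H=y+y'+d$ and $R=(0,2w]\times(0,H]$. Up to an additive constant, the profile of the middle line of $R$ has the same finite-dimensional distributions as $v\mapsto\varphi(v)+\tilde\varphi(H-v)$.

W.o.p. the rectangle $R$ contains $\Theta(\ell^2)$ points, so by the definition of $\psi_k$ we have $16T_k(\Pi\cap R)\le\exp(\ell^\beta)$ w.o.p. Since $y+d\le H/2-U$, Lemma 5 gives, w.o.p.,
$$\varphi(y+d)-\varphi(y)\ge\tilde\varphi(y'+d)-\tilde\varphi(y')-\ell^\beta.\tag{6.2}$$

Fix $y\in\{w-d,w\}$ and average (6.2) over $y'=y+3U+id$ for $0\le i<\lceil U/d\rceil$. The right side telescopes. By (6.1), $\tilde\varphi=O(U^2/\ell)$ in this range, so
$$\varphi(y+d)-\varphi(y)\ge-\ell^\beta-CdU/\ell.$$
For the opposite bound, exchange the two copies in (6.2) and average over the increments of $\tilde\varphi$ that start at $y-3U-id$.

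A union bound over integers $d\le U$ now proves the two-sided claim for integer $v-w$. Monotonicity of $F$ in $v$ extends it to $|v-w|\le\lfloor U\rfloor$. For the remaining $v$, both claims follow directly from (6.1), because $\ell^\theta\le U^2/\ell$. □

## 6.2 A free endpoint

Define
$$Y_t(z)=\sup_{0\le h\le2t}G\big(z-(t,h),z\big).$$
Its law does not depend on $z$. In a regular configuration with $t\ge\ell^\eta$, the choice $h=t$ gives $Y_t(z)\ge-t^\theta$. For any rectangle of width $t$ and height $h$ in $Q$, (6.1) also gives
$$G\big(z-(t,h),z\big)\le-c\,|h-t|\,t^{\xi-1}\le-ct^{\theta+2\eta}\qquad\text{if }|h-t|\ge t^\xi.\tag{6.3}$$
So only $|h-t|\le t^\xi$ matters for the supremum.

**Lemma 8.** *If $\psi_k<\chi$, there are $\alpha\in(0,\chi)$ and numbers $m_t$ such that $|Y_t(z)-m_t|\le t^\alpha$ w.o.p. as $t\to\infty$.*

*Proof.* Choose $\beta>\psi_k$ and $\gamma>0$ with $\beta(1+\gamma)<\chi$. Put $\ell=t^{1+\gamma}$, $r=13t^\xi$ and $B=\ell^\beta+rU/\ell$. As $\theta\downarrow\chi$ and $\eta\downarrow0$, the exponent of $t$ in $rU/\ell$ tends to $\chi-\gamma(1-\chi)/2$. So we can fix $\theta$, $\eta$ and $\alpha\in(0,\chi)$ such that
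$$B=o(t^\alpha),\qquad U/\ell=o(t^{\xi-1}),\qquad t\ge2\ell^\eta.$$
All statements below hold w.o.p.

Let $z_i=(\ell+t,\ell+t+ir)$ for $i=0,1$, and let $\varphi(v)=G(0,(\ell,v))$. By (2.1),
$$G(0,z_i)=\sup_v\big[\varphi(v)+G((\ell,v),z_i)\big]+O(\log\ell).$$
Write $(\ell,v)=z_i-(t,h)$ and $d=|h-t|$, so that $|v-\ell|\le d+r$. If $d\le t^\xi$, Lemma 7 gives $\varphi(v)=\varphi(\ell)+O(B)$. If $d>t^\xi$, Lemma 7 and (6.3) bound the bracket by
$$\varphi(\ell)+CB+CdU/\ell-cdt^{\xi-1}\le\varphi(\ell)+CB-t^\theta\le\varphi(\ell)+CB+Y_t(z_i).$$
It follows that
$$G(0,z_i)=\varphi(\ell)+Y_t(z_i)+O(B).$$
Lemma 7 with $w=\ell+t$ gives $G(0,z_1)-G(0,z_0)=O(B)$. Hence $Y_t(z_1)-Y_t(z_0)=O(B)$.

Let $Y_i^*$ be $Y_t(z_i)$ computed from only the points within vertical distance $4t^\xi$ of the line of slope one through $z_i$. By (6.3) and Lemma 4, we have $Y_t(z_i)-\log2\le Y_i^*\le Y_t(z_i)$. The two corridors are disjoint, so $Y_0^*$ and $Y_1^*$ are independent and identically distributed. If $m_t$ is a median of their law, then for every $u>0$,
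$$P(|Y_0^*-m_t|>u)\le2P(|Y_0^*-Y_1^*|>u).$$
Taking $u=CB$ proves the lemma. □

## 6.3 A fixed endpoint

**Lemma 9.** *If $0<\alpha<1$ and $|Y_t(z)-m_t|\le t^\alpha$ w.o.p. for some numbers $m_t$, then $\chi\le\alpha$.*

*Proof.* We use regularity at scale $t$. Again, all statements hold w.o.p.

We first show that $m_t=O(t^\alpha)$. Choose $z'=z-(t,h)$ within one of the supremum in $Y_t(z)$, using only the points in that strip. Then $Y_{2t}(z)\ge Y_t(z)+Y_t(z')-1$, and $Y_t(z')$ has its usual law because the next strip is independent of $z'$. Hence $m_{2t}\ge2m_t-Ct^\alpha$.

Conversely, take a rectangle that comes within one of the supremum in $Y_{2t}(z)$. By (2.1) it splits at some location $z'$ on its middle line, with a loss of $O(\log t)$. By (6.1), both parts have height $t+o(t)$. Round the height of $z'$ up to an integer and call the result $z''$. Then
$$Y_{2t}(z)\le Y_t(z)+Y_t(z'')+O(\log t).$$
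There are $O(t)$ possibilities for $z''$, so $m_{2t}\le2m_t+Ct^\alpha$. Since $m_t=o(t)$ by (6.1), we obtain
$$m_t=\sum_{j\ge0}2^{-j-1}\big(2m_{2^jt}-m_{2^{j+1}t}\big)=O(t^\alpha).$$
Taking $h=t$ in the definition of $Y_t$ now gives
$$F_t\le\kappa t+Ct^\alpha.\tag{6.4}$$

For the matching lower bound, we travel halfway to the target with a free endpoint and then aim again. Let $z=(2t,2t)$. Using only the right half of $(0,z]$, choose an integer $h=t+o(t)$ with $G(z-(t,h),z)\ge-Ct^\alpha$. This is possible because rounding $h$ up costs at most $\kappa/2$.

The bound (6.4) applies to each of the $O(t)$ rectangles that could have been chosen, with its own size in place of $t$. For the chosen one it gives $(\sqrt t-\sqrt h)^2=O(t^\alpha)$, that is, $(h-t)^2/t=O(t^\alpha)$. The remaining rectangle, from $0$ to $z'=(t,2t-h)$, therefore has size
$$s=\sqrt{t(2t-h)}=(3t-h)/2-O(t^\alpha).$$
Concatenating antichains yields
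$$F(0,z)-2\kappa t\ge F(0,z')-\kappa s-Ct^\alpha.$$
Given the right half, $F(0,z')$ has the law of $F_s$, and $s=t+o(t)$.

Repeat this step until the size drops below $t^\alpha$, and then use $F\ge0$. There are $O(\log t)$ steps, and each fails with probability smaller than any negative power of $t$. The losses decrease geometrically and sum to $O(t^\alpha)$. Together with (6.4), this gives $|F_t-\kappa t|\le Ct^\alpha$ w.o.p.

Conditioning on the number of points gives $|\log Z(X_n)-\kappa\ell|\le C\ell^\alpha$ w.o.p. Since $0\le\log Z(X_n)\le n$, the mean is also $\kappa\ell+O(\ell^\alpha)$. Hence $\chi\le\alpha$. □

*Proof of Theorem 2.* Proposition 2 gives $\psi_k\le\chi$. If the inequality were strict, Lemmas 8 and 9 would give $\chi\le\alpha<\chi$. The bounds on $\chi$ were proved in Lemma 2 and Section 5.2. □

# Chapter 7. Conclusion and discussion

## 7.1 Conclusion

*Does the Propp-Wilson algorithm run in polynomial time on random data?*

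No. With two independent attributes and any fixed number of labels, almost every large dataset makes it take stretched exponential time. A class boundary has to sweep across the data, and on its way it meets a location through which comparatively few lower sets pass. The difficulty lies in the updates and not in the sampling problem itself: for two labels, the counting algorithm in [17, Chapter 3] lets us draw the labels one by one in polynomial time.

*Which property of the data determines the running time?*

At the level of growth exponents, it is the fluctuation of the logarithm of the number of lower sets. The number of labels has no effect on the exponent.

## 7.2 Further research

We have not determined $\chi$. The predicted value for directed polymers is $1/3$, which corresponds to a running time of $\exp(n^{1/6+o(1)})$.

Our two lower bounds are also of different strengths. Theorem 1 concerns almost all datasets. Theorem 2 says that for each $a<\chi$ there is a $K$ such that $\log T_k(X_n)>\ell^a$ with probability at least $n^{-K}$ for infinitely many $n$. We expect this probability to tend to one, but have not proved it.

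Finally, we relied on the fact that rectangles of equal area are equivalent. Correlated attributes and matrix orders with random gaps lack this symmetry. With three or more attributes the class boundary becomes a surface, and the barrier of Chapter 2 would need a replacement.
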